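# A Short Proof of the Query Bound for Learning Alternating Real-Time Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kinoshita and Waga on the termination and query complexity of $\mathrm{AL}^*_{\mathrm{RTA}}$, their learning algorithm for alternating real-time automata. The original proof compares the hypotheses before and after a counterexample. We instead run the current hypothesis on the counterexample from right to left, and one induction shows that the counterexample contains something the observation table lacks. The algorithm is unchanged. We obtain the same bound on membership queries and a bound on equivalence queries that is smaller by one, without requiring exact basis minimization.

**Keywords:** active automata learning · alternating real-time automata · query complexity

## 1 Introduction

In *active automata learning* [3], a learner reconstructs a language by questioning a teacher. A membership query reveals whether one word is in the language. An equivalence query submits an automaton, which the teacher either confirms or refutes with a misclassified word. The main step in bounding the number of queries is to show that every such counterexample advances some bounded measure of progress.

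Angluin's $\mathrm{L}^*$ algorithm for deterministic automata has counterparts for nondeterministic [7] and alternating [4,5] automata, and for deterministic [1] and nondeterministic [2] real-time automata. Kinoshita and Waga [11] joined these two lines of work in $\mathrm{AL}^*_{\mathrm{RTA}}$, which learns *alternating real-time automata (ARTAs)*. Their main result [11, Theorem 21] is that this algorithm terminates within explicit query bounds.

Their proof rests on nine lemmas and two intermediate theorems. It shows that a hypothesis is faithful to its table, by way of an auxiliary finite automaton, and that normalizing delays preserves counterexamples. It then argues twice by contradiction. If a counterexample brought no progress, the old basis would survive the update of the table, and a hypothesis rebuilt from that basis would repeat the old error, contrary to faithfulness.

*Contributions.* We keep the progress measure of [11], but establish progress from a single table and a single hypothesis. Each location of the hypothesis is a word $p$, and it is meant to accept $v$ exactly when $pv$ is in the target language. This property passes from $v$ to $\sigma v$ whenever the table has a column that behaves like $v$ and a letter that behaves like $\sigma$. A counterexample must therefore contain a new kind of suffix or a new kind of letter.

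In summary, we contribute the following.

- We prove progress by one induction (Lemma 3). No auxiliary automaton, faithfulness theorem, counterexample preservation theorem, or comparison of two tables is needed.
- We derive the full theorem of [11] (Theorem 5), including the termination of the table updates between equivalence queries. The basis computation may be approximate, as it is in the implementation reported in [11].

The only result used without proof is the Myhill–Nerode theorem for real-time languages, which defines the parameters of the bound.

*Organization.* Section 2 recalls ARTAs and the algorithm, and Section 3 gives the analysis. Section 4 discusses related work, and Section 5 concludes. Two short bookkeeping proofs are in Appendix A.

## 2 Preliminaries

We write $\Sigma$ for a finite alphabet and $\epsilon$ for the empty word. The suffixes of a word include $\epsilon$ and the word itself.

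### 2.1 Timed words and real-time languages

A *timed letter* is a pair $(a,d)\in\Sigma\times\mathbb R_{\ge0}$, where $d$ is its *delay*. A *timed word*, or simply a word, is a finite sequence of timed letters. A *real-time automaton* [9] is a finite automaton whose edges carry a letter $a$ and a *guard* $I$, an interval with endpoints in $\mathbb N\cup\{\infty\}$. Such an edge reads any $(a,d)$ with $d\in I$. These automata recognize the *real-time languages*, and the deterministic ones are called DRTAs.

For $K\in\mathbb N$, the *regions* are the $2K+2$ sets
$$\{0\},\ (0,1),\ \{1\},\ \dots,\ \{K\},\ (K,\infty).$$
Two timed letters are *similar*, written $(a,d)\sim(a',d')$, if $a=a'$ and $d,d'$ lie in the same region. There are $|\Sigma|(2K+2)$ similarity classes.

For a set $L$ of timed words, write $u\equiv_L u'$ if $uv\in L\iff u'v\in L$ for all $v$.

**Theorem 1 ([1]).** *Let $L$ be a real-time language. The number $n$ of classes of $\equiv_L$ is finite and is the number of locations of the minimal DRTA for $L$. Moreover, there is $K\in\mathbb N$ such that, for all words $u,v$ and all similar letters $\sigma\sim\sigma'$,*
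$$u\sigma v\in L\iff u\sigma' v\in L. \tag{1}$$

From now on we fix the target language $L$, together with $n$ and such a $K$. The learner knows neither number.

### 2.2 Alternating real-time automata

A *positive formula* over a finite set $Q$ is built from $\top$, $\bot$ and the elements of $Q$ using $\wedge$ and $\vee$. For $X\subseteq Q$, we write $X\models\varphi$ if $\varphi$ holds when exactly the elements of $X$ are true.

An ARTA [11] has a finite set $Q$ of locations, an initial positive formula $\varphi_0$, a set $F\subseteq Q$ of accepting locations, and finitely many edges $(q,a,I,\varphi)$ whose targets $\varphi$ are positive formulas. Distinct edges with the same $q$ and $a$ have disjoint guards. We let $\delta(q,(a,d))$ be the target of the edge $(q,a,I,\varphi)$ with $d\in I$, or $\bot$ if there is none.

The set $A_w$ of locations from which $w$ is accepted is given by
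$$A_\epsilon=F,\qquad A_{\sigma v}=\{q\in Q\mid A_v\models\delta(q,\sigma)\}. \tag{2}$$
The ARTA accepts $w$ if $A_w\models\varphi_0$. This is the usual right-to-left form of acceptance [8]. It evaluates the nested formula $\delta^*(\varphi_0,w)$ of [11] from the inside out.

### 2.3 The $\mathrm{AL}^*_{\mathrm{RTA}}$ algorithm

Everything in this subsection is from [11, Section 4].

The learner keeps finite sets of words $P\subseteq S$ and $E$. Its *observation table* $T$ records whether $se\in L$ for each $s\in S$ and $e\in E$, at the cost of at most one membership query per cell. The *row* of $s$ is the resulting vector $T[s]\in\{\bot,\top\}^E$. We write $\Phi$ for the set of timed letters occurring in $S\cup E$.

Let $\mathrm{span}(P)$ be the set of vectors generated by the rows of $P$ and the two constant vectors under pointwise $\wedge$ and $\vee$. A subset of $S$ is a *monotone basis* if its words have pairwise distinct rows and its span contains every row of $T$.

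Fix $\alpha\in(0,1)$. To *normalize* a word is to replace each non-integer delay $d$ by $\lfloor d\rfloor+\alpha$.

> **Algorithm 1** ($\mathrm{AL}^*_{\mathrm{RTA}}$, [11, Algorithm 2]). Start with $S=E=\{\epsilon\}$ and $P=\emptyset$. Repeatedly perform the first step that applies.
>
> 1. **Close.** If some $s\in S$ has $T[s]\notin\mathrm{span}(P)$, add $s$ to $P$.
> 2. **Extend.** If some $p\in P$ and $\sigma\in\Phi$ have $p\sigma\notin S$, add $p\sigma$ to $S$.
> 3. **Shrink.** Compute a monotone basis $P'$. If $|P'|<|P|$, replace $P$ by $P'$.
> 4. **Query.** Submit the hypothesis defined below. If it is correct, return it. Otherwise, normalize the counterexample and add all suffixes of the result to $E$.

We adopt the following convention from [11, Section 4.6].

> **(R)** While $E$ is unchanged, the basis computation always represents a given row by the same word of $S$.

The analysis in [11] also assumes that $P'$ has minimum cardinality. We do not need this.

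Two invariants are immediate from the steps. The words of $P$ always have pairwise distinct rows. The set $\Phi$ changes only in Query, and its delays are normalized.

*The hypothesis.* When Query is reached, every row lies in $\mathrm{span}(P)$, and $p\sigma\in S$ for all $p\in P$ and $\sigma\in\Phi$. For any word $v$ and any $s\in S$, put
$$P_v=\{p\in P\mid pv\in L\},\qquad \beta(s)=\bigvee_{e\in E,\ se\in L}\ \ \bigwedge_{p\in P_e}p .$$
An empty conjunction is $\top$ and an empty disjunction is $\bot$. The formula $\beta(s)$ depends on $s$ only through $T[s]$.

The hypothesis has locations $P$, initial formula $\beta(\epsilon)$, and accepting locations $P_\epsilon$. (In [11], the location $p$ is named by its row.) The edges for $p\in P$ and $a\in\Sigma$ are obtained as follows [11, Definition 13 and Algorithm 3].

1. List the delays $d$ with $(a,d)\in\Phi$ in increasing order. If there are none, there are no edges.
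2. Split the list into maximal blocks $D_1,\dots,D_k$ of consecutive delays with the same formula $\beta(p\,(a,d))$.
3. For each $i<k$, let $c_i=\max D_i$. Cut $\mathbb R_{\ge0}$ just after $c_i$ if $c_i\in\mathbb N$, and just before $\lceil c_i\rceil$ otherwise.
4. The cuts produce intervals $I_1,\dots,I_k$, from left to right. The $i$-th edge has guard $I_i$, and its target is the formula of $D_i$.

## 3 Analysis of $\mathrm{AL}^*_{\mathrm{RTA}}$

In Sections 3.1 and 3.2, we fix the table at one Query step. The notation $\delta$ and $A_w$ refers to its hypothesis.

### 3.1 Guards of the hypothesis

A cut is only ever placed between delays that the target distinguishes, so no cut splits a region. Each observed letter therefore determines the transitions on its whole similarity class. The details are in Appendix A.1.

**Lemma 2 (guards).** *If $p\in P$ and $\sigma\sim\sigma'\in\Phi$, then $\delta(p,\sigma)=\beta(p\sigma')$.*

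### 3.2 Progress from a counterexample

The *type* of a word $v$ is the set $t(v)=\{u\mid uv\in L\}$. It is a union of classes of $\equiv_L$, so there are at most $2^n$ types. Call a type *known* if it is the type of a word in $E$. Call a similarity class *known* if it meets $\Phi$.

**Lemma 3 (progress).** *If every letter of $w$ has a known class and every suffix of $w$ has a known type, then the hypothesis classifies $w$ correctly.*

*Proof.* We first check that, for every $s\in S$ and every $v$ of known type,
$$P_v\models\beta(s)\iff sv\in L. \tag{3}$$
Both sides depend on $v$ only through $t(v)$, so we may assume $v\in E$. The left side says that some $e\in E$ satisfies $se\in L$ and $P_e\subseteq P_v$. If $sv\in L$, take $e=v$. Conversely, given such an $e$, the implication $r(e)\Rightarrow r(v)$ holds for every row $r$ of $P$. It holds for the constant vectors and is preserved by $\wedge$ and $\vee$. Hence it holds for $T[s]\in\mathrm{span}(P)$, which gives $sv\in L$.

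We now show $A_v=P_v$ for all suffixes $v$ of $w$, by induction on their length. For $v=\epsilon$, this is the definition of the accepting locations. For a suffix $\sigma v$, choose $\sigma'\in\Phi$ similar to $\sigma$. For each $p\in P$ we have $p\sigma'\in S$, and
$$
\begin{aligned}
p\in A_{\sigma v}
&\iff P_v\models\beta(p\sigma') &&\text{by (2), } A_v=P_v\text{, and Lemma 2}\\
&\iff p\sigma'v\in L &&\text{by (3)}\\
&\iff p\in P_{\sigma v} &&\text{by (1).}
\end{aligned}
$$
Thus $A_w=P_w$. The hypothesis accepts $w$ exactly when $P_w\models\beta(\epsilon)$, which by (3) means $w\in L$. ∎

### 3.3 Worked example

This subsection is not used in the proof. We illustrate Lemma 3 on the fifth table and hypothesis of the run in [11, Section 4.4].

Write $x=(a,3)$ and $y=(b,0)$, both of which are in $\Phi$. The locations are $\ell_0=\epsilon$, $\ell_1=(b,7)$ and $\ell_2=x$. Up to equivalence of formulas, the initial formula is $\ell_0$, and
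$$\delta(\ell_0,x)=\ell_1\wedge\ell_2,\qquad \delta(\ell_1,x)=\ell_0\wedge\ell_1\wedge\ell_2,\qquad \delta(\ell_2,x)=\ell_0 .$$
Reading $xxxy$ from the right gives the following sets.

| $v$ | $\epsilon$ | $y$ | $xy$ | $xxy$ | $xxxy$ |
|---|---|---|---|---|---|
| $A_v$ | $\{\ell_1\}$ | $\{\ell_1,\ell_2\}$ | $\{\ell_0\}$ | $\{\ell_2\}$ | $\emptyset$ |
| $P_v$ | $\{\ell_1\}$ | $\{\ell_1,\ell_2\}$ | $\{\ell_0\}$ | $\{\ell_2\}$ | $\{\ell_0\}$ |

The words $\epsilon$, $y$ and $xy$ are in $E$. No $e\in E$ has $P_e=\{\ell_2\}$, so the type of $xxy$ is unknown. The two sets diverge one letter later, and the hypothesis wrongly rejects $xxxy$.

That table already has the entry $\top$ in row $xx$ and column $xy$. So the faithfulness statement [11, Theorem 15], which asserts agreement with every cell, does not hold in that generality. The query bound in [11] needs it only for the row $\epsilon$, where it is true and is a special case of Lemma 3.

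### 3.4 Query complexity of $\mathrm{AL}^*_{\mathrm{RTA}}$

*Round $j$* is the part of the run between the processing of the $j$-th counterexample and the next equivalence query. Round $0$ begins at the start of the run. Within a round, $E$ and $\Phi$ are fixed, and at most $2n$ words pass through $P$. This gives the following lemma, proved in Appendix A.2.

**Lemma 4 (rounds).** *Every round reaches an equivalence query, and adds at most $2n|\Phi|$ words to $S$.*

**Theorem 5 (query complexity).** *Let $L$ be a real-time language with $n$ and $K$ as in Theorem 1, and let $M=2^n+|\Sigma|(2K+2)$. Algorithm 1 halts with an ARTA recognizing $L$. It asks at most $M$ equivalence queries and at most*
$$M^3h^2n+M^2hn+Mh+1$$
*membership queries, where $h$ bounds the length of the counterexamples.*

The statement in [11] is the same, with $M+1$ equivalence queries.

*Proof.* **Number of equivalence queries.** Count the known types together with the known classes. This count starts at $1$, never decreases, and is at most $M$.

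By Lemma 3, every counterexample has a letter of unknown class or a suffix of unknown type. Normalization replaces letters by similar ones. It thus preserves their classes and, by (1), the types of all suffixes. Adding the normalized suffixes to $E$ therefore increases the count.

Hence the number $m$ of counterexamples is at most $M-1$. By Lemma 4, round $m$ ends in an equivalence query, and this query must succeed.

**Number of membership queries.** Each counterexample adds at most $h$ words to $E$ and at most $h$ letters to $\Phi$. Thus $|E|\le 1+Mh$ throughout, and $|\Phi|\le jh$ in round $j$. By Lemma 4,
$$|S|\le 1+\sum_{j=0}^{m}2njh=1+m(m+1)hn\le 1+M^2hn .$$
The sets $S$ and $E$ only grow, so the number of membership queries is at most the size of the final table, which is at most
$$(1+M^2hn)(1+Mh)=M^3h^2n+M^2hn+Mh+1. \qquad ∎$$

## 4 Related work

*Learning timed languages.* The closest work is that of Kinoshita and Waga [11]. The algorithm, the theorem, the progress measure made of types and regions, and the count of table cells are theirs. The monotonicity argument for (3) and an induction over suffixes also occur in their appendix, for words in $E$. Our change is to run the induction on words *outside* the table, up to type and similarity, which makes it unnecessary to follow the table through an update. Lemma 2 is close to their lemma on observed transitions combined with their bound on guard constants [11, Theorem 16]. The guard construction and the normalization of delays come from An et al. [1,2].

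*Learning alternating automata.* Hypotheses built from a monotone basis, and the idea of charging counterexamples to distinct columns, come from the untimed algorithms $\mathrm{AL}^*$ of Angluin, Eisenstat and Fisman [4] and $\mathrm{AL}^{**}$ of Berndt et al. [5]. Lemma 3 is a direct, timed form of that idea, and we claim no novelty for its conclusion in the untimed case. Van Heerdt, Sammartino and Silva [10] treat several kinds of branching uniformly through monads. These analyses concern fixed finite alphabets, and do not cover a learner that must discover its letters and guards.

*Counterexample analysis and reversal.* Rivest and Schapire [13] located the useful part of a counterexample by testing it against the current deterministic hypothesis, and our argument has the same outlook. Adding all suffixes of a counterexample is due to Maler and Pnueli [12]. It is classical that an alternating automaton acts deterministically on the reversed input [8]; see [6] for an account in terms of duality.

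## 5 Conclusions and future directions

The query bound for $\mathrm{AL}^*_{\mathrm{RTA}}$ follows from one right-to-left induction and a count of table cells. The induction depends on delays only through (1) and Lemma 2. One future direction is to find guard constructions with the same two properties for other infinite alphabets. Another is to decide whether this algorithm can actually need exponentially many equivalence queries, which we have not addressed.

## A Omitted proofs

### A.1 Proof of Lemma 2

**Lemma 2 (recalled).** *If $p\in P$ and $\sigma\sim\sigma'\in\Phi$, then $\delta(p,\sigma)=\beta(p\sigma')$.*

*Proof.* Let $\sigma=(a,d)$ and $\sigma'=(a,d')$, and consider the blocks $D_1,\dots,D_k$ for $p$ and $a$. By (1), listed delays in the same region give the same row, and hence the same formula. So for $i<k$, the region of $c_i=\max D_i$ lies strictly below that of $\min D_{i+1}$. In particular, the region of $c_i$ is bounded, and the $i$-th cut is at its right end.

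Each $I_i$ is therefore a union of regions that contains $D_i$. If $d'\in D_i$, then $d\in I_i$, and the edge with guard $I_i$ has target $\beta(p\sigma')$. ∎

### A.2 Proof of Lemma 4

**Lemma 4 (recalled).** *Every round reaches an equivalence query, and adds at most $2n|\Phi|$ words to $S$.*

*Proof.* Words that are $\equiv_L$-equivalent have equal rows, so at most $n$ different rows occur in the round. The span of $P$ never decreases during the round: Close enlarges $P$, and Shrink installs a set whose span contains all rows of $T$.

Consequently, the words initially in $P$ and the words added by Close have pairwise distinct rows, so together they number at most $n$. By (R), Shrink supplies at most $n$ different words in total. Thus at most $2n$ words belong to $P$ at some time in the round, and Extend is performed at most $2n|\Phi|$ times.

Finally, each Shrink decreases $|P|$, and only the at most $n$ Close steps increase it. So Shrink is also performed finitely often, and Query is reached. ∎
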